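\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\val}{\mathsf{val}}

\begin{document}

\title{Correcting Log-Space Samplable Additive Errors:\\
A Redundancy Staircase, Conditionally Tight for Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study additive errors produced by a sampler with logarithmic memory and read-once randomness.
Only the entropy is bounded. No assumption is made on the number of errors, on stationarity, or on mixing.
For all constants $\alpha\in(0,1)$ and $\epsilon>0$, we give a randomized construction of linear codes that correct flat errors of entropy $n^\alpha$, with high probability, using
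\[
(\lfloor 1/\alpha\rfloor+\epsilon)\,n^\alpha
\]
bits of redundancy.
The code is chosen without knowing the sampler. The decoder is given the sampler and runs in polynomial time.
For $\alpha>1/2$ the redundancy is within a factor $1+\epsilon$ of optimal, and the same construction achieves the capacity of every binary additive channel with such a sampler.

We then give two conditional lower bounds for linear codes, using non-uniform samplers.
Under the learning with errors assumption, the factor $\lfloor 1/\alpha\rfloor$ is optimal for efficiently decodable codes that are chosen independently of the sampler, over prime fields of sufficiently large polynomial size. This holds already for samplers with two states.
Over the binary field, assume that polynomial-size circuits with preprocessing solve regular syndrome decoding only with exponentially small probability, with exponent $\beta>0$. Then a factor $1+\beta(\lfloor 1/\alpha\rfloor-1)$ is necessary even for codes tailored to the sampler.
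In both settings, efficient linear codes approach the entropy exactly when $\alpha>1/2$.
\end{abstract}

\section{Introduction}

Most codes rely on errors being few.
Yasunaga~\cite{Yas15} proposed relying instead on the simplicity of the mechanism that produces them.
In his samplable additive channels, an efficient algorithm draws an error vector of bounded entropy and arbitrary weight.
If running time is ignored, errors of entropy $m$ can be corrected with about $m$ parity checks.
He showed that efficient decoding is a different matter.
Pseudorandom errors of entropy $n^\alpha$ cannot be corrected efficiently, and relative to an oracle a membership test does not remove the difficulty.
He left open what happens for weaker samplers, and the first class he named was log-space machines.

There is reason to expect a simple answer for this class.
The probabilities of a log-space sampler can be computed exactly, and its output can be compressed efficiently to its entropy plus a constant~\cite{TVZ05}.
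A compressor, however, sees the string and adapts to it.
A parity-check matrix is fixed before anyone knows where the entropy will fall, or over what length it will be spread.
This leads to the following question:
\begin{quote}
\emph{How many parity checks does an efficient decoder need for log-space samplable errors of entropy $m$?}
\end{quote}

We show that about $m$ suffice when $m$ is polynomially above $n^{1/2}$, about $2m$ above $n^{1/3}$, about $3m$ above $n^{1/4}$, and so on.
We also show, under hardness assumptions and in the settings described below, that these steps cannot be removed.

\subsection{The Setting}

A linear code over a finite field $\F$ is the kernel of a matrix $H\in\F^{r\times n}$.
Its \emph{redundancy} is $r\log|\F|$ bits.
The channel adds a sample $z$ from a distribution $Z$ to the codeword, and the decoder has to recover $z$ from the syndrome $Hz$.
The distribution is \emph{flat of entropy $m$} if it is uniform on $2^m$ vectors.

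The sampler writes $z$ from left to right.
Between two symbols it retains one of $w$ states, and its transition rule may change with the position.
Logarithmic space corresponds to $w=\poly(n)$.
The decoder knows the sampler, but not its coins or its states.

We distinguish two kinds of codes.
A \emph{tailored} code may depend on the sampler, as in~\cite{Yas15}.
A \emph{universal} code is drawn from a distribution that does not depend on the sampler, and it must work with high probability for each sampler.
With exhaustive decoding there is essentially no difference, since a uniformly random matrix with redundancy $m+O(\log n)$ is universal.

\subsection{Main Results}

Fix constants $\alpha\in(0,1)$ and $\epsilon>0$, and let $m=\lfloor n^\alpha\rfloor$ and $q=\lfloor1/\alpha\rfloor$.

\paragraph{Errors from random tables.}
We construct non-uniform samplers that concatenate entries of fixed random tables.
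Assume the hardness of learning with errors (LWE) with polynomial modulus, and let $\F$ be a prime field of sufficiently large polynomial size.
Then every efficiently decodable universal linear code with vanishing error needs redundancy more than $(q-\epsilon)m$, even for flat samplers with two states.

For $\F_2$ we use a stronger kind of assumption.
It bounds the success probability of small circuits for regular syndrome decoding with preprocessing, with an exponent $\beta\in(0,1)$.
Under it, for $\alpha\le1/2$, one family of flat samplers of polynomial width forces redundancy more than $(1+\beta(q-1)-\epsilon)m$ on all efficiently decodable linear codes, including tailored ones.

\paragraph{Positive results.}
Over every field of at most polynomial size, and with no assumption, we construct universal linear codes of redundancy $(q+\epsilon)m$ with a polynomial-time decoder.
The guarantee holds for each error vector of probability at least $2^{-m}$, so flatness is not needed.
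The degree of the polynomial depends on $\alpha$ and $\epsilon$.

The case $q=1$ extends to linear entropy.
Consequently, for binary log-space samplable errors, efficient codes attain the information-spectrum capacity of Verd\'u and Han~\cite{VH94}.
This criterion was suggested in~\cite{Yas15} as a possible way to characterize correctability.

Table~\ref{tb:result} collects the bounds.

\begin{table}[ht]
\centering
\caption{Redundancy of efficiently decodable linear codes, for $m=\lfloor n^\alpha\rfloor$ and $q=\lfloor 1/\alpha\rfloor$}\label{tb:result}
\smallskip
\small
\begin{tabular}{lllll}
\hline\hline
\textbf{Redundancy}&\textbf{Code}&\textbf{Field}&\textbf{Assumptions}&\textbf{References}\\ \hline\hline
$>(1-\epsilon)m$&tailored&$|\F|\le\poly(n)$&None&Counting~\cite{Yas15}\\ \hline
$>(q-\epsilon)m$, $q\ge2$&universal&$\F_p$, $n^C\le p\le\poly(n)$&LWE&Theorem~\ref{thm:lwe}\\ \hline
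$>(1+\beta(q-1)-\epsilon)m$, $q\ge2$&tailored&$\F_2$&Assumption~\ref{as:rsd}&Theorem~\ref{thm:binary}\\ \hline
$\le(q+\epsilon)m$&universal&$|\F|\le\poly(n)$&None&Theorem~\ref{thm:main}\\ \hline\hline
\end{tabular}
\end{table}

\subsection{Related Work}

The closest positive result is due to Guruswami, Nakkiran, and Sudan~\cite{GNS18}.
For a known stationary hidden Markov source, they obtain redundancy equal to the entropy plus $\epsilon n$, provided that $n$ exceeds a polynomial in $1/\epsilon$ and the mixing time.
Polarization for processes with memory was established under mixing conditions in~\cite{ST16}, and a universal version appears in~\cite{ShT18}.
Our samplers need not be stationary or mix at all, and our loss is measured against $m$ rather than $n$.
On the sources that they cover, the algorithms of~\cite{GNS18} are much faster than ours.
For the special case of sparse vectors, see the recent work of Liu et al.~\cite{LXYZ26}.

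Trevisan, Vadhan, and Zuckerman~\cite{TVZ05} compress log-space sources, but their compressor is not linear.
Bauwens and Zimand~\cite{BZ19} give nearly optimal universal compression with an inefficient decompressor.
Codes for computationally bounded channels~\cite{Lip94,GS16} allow the channel to read the codeword, but assume a bound on the number of errors.
Gaps between efficient and unrestricted communication are obtained from pseudorandom noise in~\cite{Yas15} and, for quantum channels, in~\cite{MRR26}.
Our hard distributions are not pseudorandom, since all their marginals are efficiently computable.

Several of our tools are known.
The LWE argument uses the lossy matrices of Goldwasser et al.~\cite{GKPV10}.
Lemma~\ref{lem:product} combines short random inner codes~\cite{For66}, the syndrome trellis~\cite{Wol78}, and repeated hashing as in sparse recovery~\cite{GLPS10}.
Lemma~\ref{lem:streams} combines the column-by-column decoding of~\cite{GNS18} with staggered starting times, as in universal polar codes~\cite{HU14}.
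Lemma~\ref{lem:block} predicts batches of coordinates in a random order, as in parallel sampling~\cite{AGR24}, and is analyzed by an online-to-batch argument~\cite{CCG04}.
The main new steps are a rank increment across scales in the lower bounds, and the randomized budgets of Lemma~\ref{lem:block}.

\subsection{Organization}
Section~\ref{sec:pre} contains the definitions.
The lower bounds are proved in Section~\ref{sec:lower}, and the codes are constructed in Section~\ref{sec:positive}.
These two sections can be read independently.

\section{Preliminaries}\label{sec:pre}

Logarithms are to base two, $|\F|\le\poly(n)$, and $n$ is sufficiently large.
Polynomial bounds on the input parameters are fixed in advance.
\emph{With high probability} means with probability at least $1-n^{-c}$, for any constant $c$ chosen in advance.
Hidden constants and the degrees of running times may depend on all constants.

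\begin{definition}
A \emph{sampler of width $w$} over $\F^n$ consists of an initial distribution on $[w]$ and, for each $i\in[n]$ and $s\in[w]$, a distribution on $\F\times[w]$.
At step $i$ in state $s$, the sampler draws $(a,s')$ from the latter distribution, outputs $a$, and moves to $s'$.
All probabilities are rational.
A sampler is \emph{small} if its description has length $\poly(n)$.
\end{definition}

A polynomial-time machine with $O(\log n)$ work space, read-once coins, and a one-way output tape gives a small sampler.
The states are its configurations, and the transition probabilities are computed by dynamic programming.
We use the same letter for a sampler and for its output distribution.
For a small sampler, the probability of any partial assignment is computable in polynomial time by multiplying transition matrices.

A decoder for a linear code yields a syndrome decoder with the same average error.
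Given $Hz$, choose a uniform word with that syndrome.
It is distributed as a uniform codeword plus $z$, so decoding it reveals $z$.
We therefore consider only syndrome decoders.

\begin{definition}
An \emph{efficient universal scheme} is a distribution on pairs $(H,D)$, where $H\in\F^{r\times n}$ and $D$ is a circuit of size $\poly(n)$ that receives a sampler and a syndrome.
Its \emph{error probability on $Z$} is $\Pr[D(Z,Hz)\ne z]$, where $(H,D)$ and $z\sim Z$ are independent.
\end{definition}

For a distribution $\mu$, the \emph{cost} of $x$ is $\cost_\mu(x)=-\log\mu(x)$.
A \emph{predictor} is a distribution on strings that is given by polynomial-time computable next-symbol probabilities.
The cost of a string is then the sum of the conditional costs of its symbols.

When $N$ symbols are predicted in total, we may \emph{smooth} each prediction by mixing it with the uniform distribution, with weight $1/(N+1)$ on the latter.
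This increases the total cost by at most $N\log(1+1/N)<2$.
Afterwards, each symbol costs at most $\log((N+1)|\F|)$.

Apart from the computation of marginals, our codes use bounded memory only through the next fact.
For an interval $b\subseteq[n]$, let $Z_b$ be the output of the sampler on $b$ when it enters $b$ in a uniformly random state.
Let $z_b$ be the restriction of $z$ to $b$.

\begin{proposition}\label{prop:split}
Let $Z$ have width $w$, and let $\mathcal B$ be a family of disjoint intervals. For every $z$ in the support of $Z$,
\[
\sum_{b\in\mathcal B}\cost_{Z_b}(z_b)\le\cost_Z(z)+|\mathcal B|\log w .
\]
\end{proposition}
\begin{proof}
Extend $\mathcal B$ to a partition of $[n]$ into intervals.
Let $P_b(s,s')$ be the probability of writing $z_b$ and leaving $b$ in state $s'$, after entering it in state $s$.
The largest row sum of $P_b$ is at most $\min\{1,wZ_b(z_b)\}$.
The largest row sum is submultiplicative, so $Z(z)\le\prod_{b\in\mathcal B}wZ_b(z_b)$.
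\end{proof}

\section{Errors from Random Tables}\label{sec:lower}

Throughout this section, $\alpha\in(0,1/2]$, $m=\lfloor n^\alpha\rfloor$, and $q=\lfloor1/\alpha\rfloor$.
Thus $q\ge2$ and $m^q\le n$.

We first describe the idea.
The error may put all its entropy into one interval of length about $m$, so the columns of $H$ in such an interval must have rank about $m$ bits.
Now take about $m$ consecutive intervals, and let the error choose one of a few fixed random vectors in each.
If each interval already spans almost the same space as their union, then the syndrome is essentially a sum of random vectors of that space.
Finding the summands is a hard decoding problem.
Hence the union must have rank about $m$ bits larger than its parts.
There is room for $q$ such increments.

We now give the construction.
Let $t,Q\ge2$ and $\ell\ge1$ be integers with $\ell t^q\le n$, and put $m'=t\log Q$.
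Divide the first $\ell t^q$ coordinates into intervals of length $\ell$.
Regard these as the leaves of a complete $t$-ary tree of height $q$, so that every node is an interval.
A \emph{random node} is chosen by taking a uniform height in $[q]$ and then a uniform node of that height.

A \emph{table} $T$ at a node $v$ consists of vectors $u_{i,a}\in\F^n$, for $i\in[t]$ and $a\in[Q]$, with $u_{i,a}$ supported on the $i$-th child of $v$.
It defines the error distribution
\[
Z_T=\sum_{i=1}^t u_{i,e_i},\qquad e\text{ uniform in }[Q]^t .
\]
This has a sampler of width $Q$, which remembers $e_i$ while it passes through the $i$-th child.
In a \emph{random table}, the entries are independent and uniform subject to their supports.

Fix $\beta\in(0,1]$ and $\epsilon\in(0,1)$, and set
\[
\zeta=\frac{\min\{\epsilon,\beta\}}{4q},\qquad
\delta=\frac{\zeta^{q-1}}{2q},\qquad
\theta_j=\bigl(1+\beta(j-1)-3j\zeta\bigr)m' .
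\]
Given $H$, let $V_v$ be the span of its columns in $v$.
A node $v$ of height $j\ge1$ is \emph{thin} if $\log|V_v|<\theta_j$.
It is \emph{hard} if it is thin and either $j=1$ or at most $\zeta t$ of its children are thin.

\begin{lemma}\label{lem:hard}
If $H$ has redundancy less than $\theta_q$, then a random node is hard with probability at least $2\delta$.
\end{lemma}
\begin{proof}
Let $\tau_j$ and $h_j$ be the fractions of thin and of hard nodes at height $j$.
The root is thin, so $\tau_q=1$. Also, $\tau_1=h_1$.
For $j\ge2$, a thin node that is not hard has more than $\zeta t$ thin children.
Hence $\tau_{j-1}\ge\zeta(\tau_j-h_j)$.
Iterating gives $1\le\sum_j\zeta^{-(q-j)}h_j$, and so $\frac1q\sum_jh_j\ge\zeta^{q-1}/q$.
\end{proof}

Hard nodes of height one defeat every decoder.
If the entries of $T$ are distinct, then $Z_T$ is flat of entropy $m'$ and has fewer than $2^{\theta_1}$ syndromes.
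The success probability is then at most $2^{-3\zeta m'}$.

At greater heights, the spaces of the children may be in arbitrary position, and they need not have a large common intersection.
The next lemma uses a common complement instead.

\begin{lemma}\label{lem:embed}
Let $v$ be a hard node of height at least two. Let $V=V_v$, and let $I\subseteq[t]$ be the set of its children that are not thin.
There are a subspace $W\subseteq V$ with
\[
\log|W|\le(\beta-3\zeta)m'+O(\log^2n)
\]
and a randomized map from arrays $(b_{i,a})_{i\in I,a\in[Q]}$ of vectors of $V$ to tables at $v$, with the following properties.
\begin{enumerate}
\item A uniform array is mapped to a random table.
\item For every array, $Hu_{i,a}-b_{i,a}\in W$ for all $i\in I$ and $a\in[Q]$.
\end{enumerate}
Given $H$ and $W$, the map is computable in time $\poly(n,Q)$.
\end{lemma}
\begin{proof}
Let $V_i\subseteq V$ be the space of the $i$-th child, and let $k$ be the largest codimension of $V_i$ in $V$ over $i\in I$.
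Since $v$ is thin and these children are not, $k\log|\F|\le(\beta-3\zeta)m'$.

Let $W$ be spanned by $k+\lceil\log t\rceil+1$ random vectors of $V$.
If $V_i+W\ne V$, then some nonzero linear functional on $V/V_i$ vanishes on all these vectors.
For a given $i\in I$, this has probability at most $|\F|^{k}|\F|^{-k-\lceil\log t\rceil-1}\le1/(2t)$.
We can therefore fix $W$ so that $V_i+W=V$ for all $i\in I$.

Choose a complement of $V_i$ in $V$ that is contained in $W$, and let $\pi_i:V\to V_i$ be the projection along it.
For $i\in I$, take $u_{i,a}$ uniformly among the vectors supported on child $i$ that satisfy $Hu_{i,a}=\pi_i(b_{i,a})$.
For $i\notin I$, take uniform entries.
The second property holds because $\pi_i(b)-b\in W$.
If $b$ is uniform in $V$, then $\pi_i(b)$ is uniform in $V_i$, and a uniform preimage of it is uniform on child $i$.
This proves the first property.
\end{proof}

For such a table and $z=\sum_iu_{i,e_i}$, we have
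\begin{equation}\label{eq:syndrome}
Hz\in\sum_{i\in I}b_{i,e_i}+\sum_{i\notin I}Hu_{i,e_i}+W .
\end{equation}

\subsection{Universal Codes}

We use decisional LWE with polynomial modulus~\cite{Reg09}.
The following matrix form follows from the usual one by a hybrid argument over the rows.

\begin{assumption}[LWE]\label{as:lwe}
Let $n^{\Omega(1)}\le\kappa\le n$, let $p$ be a prime with $\kappa^2\le p\le\poly(n)$, and let $d,k\le\poly(n)$.
Let $S\in\F_p^{d\times\kappa}$ and $Y\in\F_p^{\kappa\times k}$ be uniform.
Let $E$ have independent Gaussian entries of standard deviation $2\sqrt\kappa$, rounded to integers.
Then circuits of size $\poly(n)$ have negligible advantage in distinguishing $SY+E$ from a uniform matrix.
\end{assumption}

\begin{theorem}\label{thm:lwe}
Suppose that Assumption~\ref{as:lwe} holds.
For every $\alpha\in(0,1/2]$ and $\epsilon\in(0,1)$, there are constants $C,\delta>0$ with the following property.
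Let $p$ be a prime with $n^C\le p\le\poly(n)$.
For all large $n$, every efficient universal scheme over $\F_p$ of redundancy at most $(q-\epsilon)m$ has error probability at least $\delta$ on some flat distribution of entropy at most $m$ that has a sampler of width two.
\end{theorem}
\begin{proof}
Take $\beta=1$, $Q=2$, $t=m$, $\ell=1$, and $C=q/\zeta$.
Then $m'=m$ and $(q-\epsilon)m<\theta_q$.
Every $Z_T$ is flat of entropy at most $m$, because each child contributes a uniform choice among one or two vectors.
A random table has distinct entries with probability at least $1-(2t)^2/p=1-o(1)$.

Fix $(H,D)$ and a hard node $v$.
We claim that $D$ succeeds on $Z_T$, for a random table $T$ at $v$, with probability $o(1)$.
We have seen this at height one, so let the height be at least two.
Apply Lemma~\ref{lem:embed} and identify $V$ with $\F_p^d$, where $d\log p\le qm$.

Consider the following test of a $d\times2|I|$ matrix.
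Regard its columns as the array $(b_{i,a})$ and produce a table $T$.
Draw $e\in[2]^t$, and run $D$ on the sampler $Z_T$ and the syndrome of $\sum_iu_{i,e_i}$.
Read off a guess for $(e_i)_{i\in I}$ by comparing the output with the table, and accept if the guess is correct.
On a uniform matrix, the acceptance probability is at least the success probability of $D$ minus $o(1)$.

Now let the matrix be $SY+E$.
Except with negligible probability, all entries of $E$ have absolute value at most $\kappa$.
Fix such $S,Y,E$, the table, and $(e_i)_{i\notin I}$.
The sum $\sum_{i\in I}b_{i,e_i}$ is a vector in the column space of $S$ plus an integer vector with entries in $[-t\kappa,t\kappa]$.
We have $2t\kappa+1\le n$ if we choose $\kappa=\lfloor\sqrt m\rfloor$.
By~\eqref{eq:syndrome}, the syndrome then takes at most $p^\kappa n^d|W|$ values.
Here $\kappa\log p=o(m)$ and $d\log n\le qm/C=\zeta m$.
The guess is a function of the syndrome, whereas $(e_i)_{i\in I}$ is uniform and $|I|\ge(1-\zeta)m$.
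Hence the test accepts with probability at most
\[
2^{-(1-\zeta)m+\zeta m+(1-3\zeta)m+o(m)}=2^{-\zeta m+o(m)} .
\]
Assumption~\ref{as:lwe} gives the claim.
The bound is uniform over $(H,D)$ and $v$, since a sequence of exceptions would give a non-uniform distinguisher.

By Lemma~\ref{lem:hard}, each $(H,D)$ fails with probability at least $2\delta-o(1)$ on a random table at a random node.
This distribution on tables does not depend on $(H,D)$.
Averaging over the scheme gives one table on which the error probability is at least $\delta$.
\end{proof}

\subsection{Tailored Binary Codes}

A tailored code could adapt its columns to a single table.
We prevent this by giving the sampler more tables than $H$ has bits.
The decoder may also depend on the tables in an arbitrary way, so we need hardness with preprocessing, in the sense of~\cite{BN90}.
The underlying problem is regular syndrome decoding~\cite{AFS05}.

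\begin{assumption}[Regular syndrome decoding with exponent $\beta$]\label{as:rsd}
Let $Q$ be the power of two in $[n,2n)$.
For every constant $c$, and all $n^{1/c}\le t\le n$ and $d\le ct\log Q$, the following holds with probability $1-o(1)$ over independent uniform vectors $b_{i,a}\in\F_2^d$, $i\in[t]$, $a\in[Q]$.
No circuit of size $n^c$, even one that depends on these vectors, recovers a uniform $e\in[Q]^t$ from $\sum_ib_{i,e_i}$ with probability more than $Q^{-\beta t}$.
\end{assumption}

This is stronger than ordinary one-wayness.
For comparison, one iteration of information-set decoding~\cite{Pra62} keeps $O(\log Q)$ candidates for each $e_i$ and succeeds with probability $Q^{-(1-o(1))t}$.
We know of no attack that contradicts the assumption for any $\beta<1$.

\begin{theorem}\label{thm:binary}
Suppose that Assumption~\ref{as:rsd} holds with exponent $\beta\in(0,1)$.
For every $\alpha\in(0,1/2]$ and $\epsilon\in(0,1)$, there are $\delta>0$ and a non-uniform family of small samplers $Z_n$ over $\F_2^n$, flat of entropy at most $m$, with the following property.
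Every family of linear codes of redundancy at most $(1+\beta(q-1)-\epsilon)m$, with polynomial-size decoders, has error probability at least $\delta$ on $Z_n$ for all large $n$.
\end{theorem}
\begin{proof}
Take $Q$ as in the assumption, $t=\lfloor(m-4\log n)/\log Q\rfloor$, and $\ell=\lceil12\log n\rceil$.
Since $q\ge2$, we have $\ell t^q\le n$.
Also $m'=m-O(\log n)$, so the allowed redundancy is less than $\theta_q$.

Let $N\in[n^3,2n^3]$ be a multiple of $qt^{q-1}$.
Choose nodes $v_1,\dots,v_N$ so that $v_s$ is a random node when $s$ is uniform in $[N]$.
Let $\mathbf T=(T_1,\dots,T_N)$ be independent random tables at these nodes.
The sampler chooses $s$ uniformly, remembers it, and runs $Z_{T_s}$. Its width is $NQ$.

There are at most $4n^5$ table entries, so with probability $1-o(1)$ they are all nonzero and distinct.
In that case an output $z$ determines $v_s$, which is the smallest node containing its support.
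The parts of $z$ on the children then determine $s$ and $e$.
The distribution is thus flat of entropy $\log N+m'\le m$.

Fix a constant $c$.
Let $\val(H,T)$ be the largest probability with which a circuit of size $n^c$ recovers $z\sim Z_T$ from $Hz$.
We first show that, for every fixed $H$ of the allowed redundancy and a random table $T$ at a random node,
\begin{equation}\label{eq:fresh}
\Exp[\val(H,T)]\le1-2\delta+o(1).
\end{equation}
By Lemma~\ref{lem:hard}, it suffices to show that the expectation at a hard node is $o(1)$.
Height one has been treated.
At greater heights, generate $T$ from a uniform array by Lemma~\ref{lem:embed}, and suppose that its entries are distinct.
Take an optimal circuit for $(H,T)$.
By averaging, we can fix $(e_i)_{i\notin I}$ and a guess for the element of $W$ in~\eqref{eq:syndrome}.
This gives a polynomial-size circuit that recovers $(e_i)_{i\in I}$ from $\sum_{i\in I}b_{i,e_i}$ with probability at least $\val(H,T)/|W|$.
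Since $\dim V\le qm=O(|I|\log Q)$, Assumption~\ref{as:rsd} applies.
With probability $1-o(1)$, it gives
\[
\val(H,T)\le|W|\,Q^{-\beta|I|}\le2^{(\beta-3\zeta)m'-\beta(1-\zeta)m'+o(m)}=o(1).
\]
This proves~\eqref{eq:fresh}.

Now let $H=H(\mathbf T)$ be a matrix of the allowed redundancy that admits the best decoder of size $n^c$ for the whole sampler.
The success probability of this decoder is at most $\Exp_s[\val(H,T_s)]$.
The matrix is described by $n^2$ bits, and the tables are independent.
Hence the mutual informations between $H$ and the individual tables sum to at most $n^2$.
By Pinsker's inequality and concavity, $(s,H,T_s)$ is within statistical distance $\sqrt{n^2/N}=o(1)$ of $(s,H,T')$, where $T'$ is a fresh random table at $v_s$.
By~\eqref{eq:fresh}, the best success probability has expectation at most $1-2\delta+o(1)$ over $\mathbf T$.

Consequently there is $n_c$ such that, for each $n\ge n_c$, some $\mathbf T$ with nonzero distinct entries forces error at least $\delta$ on all decoders of size $n^c$.
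Take $n_1<n_2<\cdots$, and use the tables obtained for $c$ when $n_c\le n<n_{c+1}$.
\end{proof}

\section{Positive Results}\label{sec:positive}

We now construct codes of redundancy $(q+\epsilon)m$.
The code has $q$ levels, which use successively shorter blocks.
Each level spends about $m$ bits and recovers all blocks except a few that carry much information.
These are passed to the next level.

The difficulty is that a block which cannot be decoded still contributes to the syndrome of its level.
We must arrange that abandoning it costs almost nothing.
For this we need linear maps whose outputs can be both decoded and \emph{predicted}, at nearly the cost of the input.

Every random linear map below can be sampled in polynomial time, without knowledge of the input or of its distribution.
The algorithms receive the random choices made in its construction.
In each proof, $\xi>0$ is a sufficiently small constant depending on the other constants.

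\subsection{Errors with Independent Symbols}

\begin{lemma}\label{lem:product}
Let $\epsilon\in(0,1)$ be a constant, $N\le\poly(n)$, and $\log^4n\le M\le\poly(n)$.
There is a random linear map $A$ on $\F^N$ with at most $(1+\epsilon)M$ output bits, with a polynomial-time decoder and a predictor $\nu$ for its output.
Both algorithms receive a product distribution $\mu$ on $\F^N$.
For all $\mu$ and $x\in\F^N$, the following hold.
\begin{enumerate}
\item With high probability, the decoder on input $Ax$ returns $x$ or $\bot$.
\item If $\cost_\mu(x)\le M$, it returns $x$ with high probability.
\item If $\cost_\mu(x)\le M$, then $\Exp[\cost_\nu(Ax)]\le(1+\epsilon)\cost_\mu(x)+6$.
\end{enumerate}
Moreover, every output string has cost at most $3M$ under $\nu$.
\end{lemma}
\begin{proof}
Smooth $\mu$, and let $\omega_i$ be the resulting cost of $x_i$.
Choose an integer $\lambda=\Theta(\log n)$, with a sufficiently large constant, so that $\lambda\ge\log((N+1)|\F|)$.
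Then $\omega_i\le\lambda$.
Let $a=\lceil32/\xi^3\rceil$ and $L=a\lambda$, and let $J$ be a sufficiently large multiple of $\lceil\log n\rceil$.
For $0\le j<J$, put
\[
M_j=(M+2)\max\{\xi^j,\xi/J\},\qquad U_j=\lceil(1+\xi)M_j/L\rceil .
\]
In round $j$, place every coordinate independently in one of $U_j$ buckets, chosen uniformly.
Apply to each bucket an independent uniform linear map into $\F^h$, where $h=\lceil(L+\lambda)/\log|\F|\rceil$.
The output of $A$ lists these hash values, round by round.
Its length in bits is at most
\[
\sum_jU_j(L+2\lambda)\le\Bigl(1+\frac2a\Bigr)(1+\xi)\Bigl(\frac1{1-\xi}+\xi\Bigr)(M+2)+O(\log^2n)\le(1+\epsilon)M .
\]

The decoder goes through the rounds in order.
In each bucket, it subtracts the coordinates that are already solved.
It then finds a cheapest assignment to the others that matches the hash, by dynamic programming over the $|\F|^h=\poly(n)$ partial sums.
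It accepts the assignment if its cost is at most $L$.
If some coordinate is unsolved at the end, it returns $\bot$.

The \emph{load} of a bucket is the sum of $\omega_i$ over its unsolved coordinates.
In the \emph{ideal process}, a bucket is solved correctly when its load is at most $L$, and is left alone otherwise.
This process does not depend on the hash maps.
At most $2^L$ assignments to a bucket have cost at most $L$.
Hence a wrong one among them matches the hash with probability at most $2^{-\lambda}$.
By a union bound, the decoder follows the ideal process with high probability.
This proves the first statement.

Suppose that $\cost_\mu(x)\le M$ before smoothing.
Let $X_j$ be the total cost of the coordinates that are unsolved before round $j$ of the ideal process.
Then $X_0\le M_0$.
Condition on the earlier rounds, and assume that $X_j\le M_j$.
For an unsolved coordinate, the load of the other coordinates in its bucket has mean at most $L/(1+\xi)$ and variance at most $\lambda L$.
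We have $L-2\lambda-L/(1+\xi)\ge\xi L/4$, so Chebyshev's inequality gives
\begin{equation}\label{eq:survive}
\Pr[\text{its bucket has load more than }L-\lambda]\le\frac{16}{\xi^2a}\le\frac\xi2 .
\end{equation}
Let $\phi(u)$ be $0$ for $u\le L-\lambda$, be $u$ for $u\ge L$, and be linear in between.
Let $\Phi$ be the sum of $\phi(\text{load})$ over the buckets.
Then $X_{j+1}\le\Phi$, and $\Exp[\Phi]\le\xi X_j/2$ by~\eqref{eq:survive}.
The function $\phi$ is nondecreasing and $a$-Lipschitz, so moving coordinate $i$ changes $\Phi$ by at most $a\omega_i$.
The unsolved coordinates satisfy $\sum\omega_i^2\le\lambda M_j$.
McDiarmid's inequality gives
\[
\Pr[X_{j+1}>\xi M_j]\le\exp(-\Omega(M_j/\lambda))\le\exp(-\Omega(\log^2n)).
\]
Since $\xi M_j\le M_{j+1}$, with high probability $X_j\le M_j$ for all $j<J$.

Let $\mathcal E$ be the event that this holds and that the decoder follows the ideal process.
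Apply~\eqref{eq:survive} in successive rounds.
The probability that $\mathcal E$ holds and a given coordinate survives $j$ rounds is at most $(\xi/2)^j$.
Taking $j=J$ proves the second statement.

For the predictor, run the decoder on the hash values of the earlier rounds.
Predict the next hash by fixing the solved coordinates of its bucket and drawing the others from the smoothed $\mu$.
This distribution on $\F^h$ is computed by convolution.
Let $\nu$ be the equal mixture of the resulting distribution on whole output strings and the uniform distribution.
Every string then costs at most $(1+\epsilon)M+1\le3M$.
On $\mathcal E$, each true hash is predicted with probability at least $2^{-\text{load}}$, so $\cost_\nu(Ax)\le1+\sum_jX_j$.
We may assume that $\Pr[\neg\mathcal E]\le1/(3M)$. Therefore
\[
\Exp[\cost_\nu(Ax)]\le2+\frac{X_0}{1-\xi/2},
\]
and the third statement follows because smoothing added at most $2$ to the cost.
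\end{proof}

\subsection{Errors from Many Short Streams}

Next we allow arbitrary dependence inside short strings, which we call streams.
Random delays spread their costs evenly.

\begin{lemma}\label{lem:streams}
Let $\epsilon\in(0,1)$ be a constant, $N\le n$, and $R\log^5n\le M\le\poly(n)$.
There is a random linear map on $(\F^R)^N$ with at most $(1+\epsilon)M$ output bits and the following property.
For all predictors $\nu_b$ and streams $y_b\in\F^R$ with $\sum_{b=1}^N\cost_{\nu_b}(y_b)\le M$, a polynomial-time decoder that is given the predictors recovers all the streams from the output with high probability.
\end{lemma}
\begin{proof}
Smooth all $NR$ predictions.
Each symbol now costs $O(\log n)$, and the total is at most $M+2$.
Let $T=\lceil R/\xi\rceil$, and give each stream an independent uniform delay $\sigma_b\in\{0,\dots,T-1\}$.
Put the $i$-th symbol of stream $b$ in slice $\sigma_b+i$.
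There are fewer than $T+R$ slices, and each contains at most one symbol from each stream.

The cost of a symbol, given the true preceding symbols of its stream, does not depend on the delays.
Hence the cost of a slice is a sum of independent terms of size $O(\log n)$, with mean at most $(M+2)/T$.
By the Chernoff bound, with high probability every slice costs at most
$M'=(1+\xi)(M+2)/T=\Omega(\log^5n)$.

Apply Lemma~\ref{lem:product} independently to each slice, with budget $M'$ and accuracy $\xi$.
Decode the slices in order.
Once the earlier slices are known, the predictors supply the product distribution for the next one.
The output has at most $(T+R)(1+\xi)M'\le(1+\xi)^3(M+2)$ bits.
\end{proof}

\subsection{From a Long Block to a Short Stream}

When $m\le\sqrt n$, we cannot cut $[n]$ into $o(m)$ blocks of length $o(m)$.
We therefore have to shorten long blocks.
The next lemma does so.
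Its first statement holds even when the block has too much information to be recovered.

\begin{lemma}\label{lem:block}
Let $\epsilon,\gamma\in(0,1)$ be constants, $\ell\le n$, and $\log^4n\le K\le\poly(n)$.
There is a random linear map $G:\F^\ell\to\F^R$, where $R=O(Kn^{2\gamma})$, with a polynomial-time decoder and a predictor $\nu$ for its output.
Both algorithms receive a small sampler $P$ over $\F^\ell$.
For all $P$ and all $x$ in its support, the following hold.
\begin{enumerate}
\item $\Exp[\cost_\nu(Gx)]\le(1+\epsilon)\cost_P(x)+O(\log n)$, and always $\cost_\nu(Gx)=O(Kn^{2\gamma})$.
\item With high probability, the decoder on input $Gx$ returns $x$ or $\bot$.
\item It returns $\bot$ with probability $O((\cost_P(x)+\log n)/K)$.
\end{enumerate}
\end{lemma}
\begin{proof}
First, we divide the block into layers with product predictions.
Order the coordinates by a uniform permutation $\pi$.
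Cut this order into consecutive layers of sizes $s_1=\lceil1/\xi\rceil$ and $s_{j+1}=\lfloor(1+\xi)s_j\rfloor$, truncating the last one.
Before truncation, $s_{j+1}\ge(1+\xi/2)s_j$.
The number of layers is therefore $\Delta\le c_0\log n$, for a constant $c_0$.

For the first layer, let $\mu_1$ be uniform.
For $j\ge2$, choose a position $u_j$ of the order uniformly from layer $j-1$.
Let $\mu_j$ be the product, over the coordinates of layer $j$, of their marginals under $P$ conditioned on the values $x_{\pi(1)},\dots,x_{\pi(u_j-1)}$.
Thus $\mu_j$ can be computed from the earlier layers.
Let $c_j$ be the cost of layer $j$ of $x$ under $\mu_j$.

To bound these costs, define
\[
g(u)=\Exp_\pi\bigl[-\log P(x_{\pi(u)}\mid x_{\pi(1)},\dots,x_{\pi(u-1)})\bigr]\ge0 .
\]
By the chain rule, $\sum_ug(u)=\cost_P(x)$.
For $u'\ge u$, replacing $\pi(u)$ by $\pi(u')$ does not change this expectation.
Hence, for $j\ge2$,
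\[
\Exp[c_j]=\frac{s_j}{s_{j-1}}\sum_{u\text{ in layer }j-1}g(u).
\]
Since $c_1=O(\log n)$, we obtain
\begin{equation}\label{eq:layers}
\Exp\Bigl[\sum_jc_j\Bigr]\le(1+\xi)\cost_P(x)+O(\log n).
\end{equation}

Next, we assign budgets.
Choose $k$ uniformly from $\{0,\dots,\lfloor\gamma\log n\rfloor\}$, independently of the choices above.
Put $\eta=\gamma/c_0$ and
\[
M_j=K\cdot2^k\cdot2^{\eta(\Delta-j)} .
\]
Then $K\le M_j\le Kn^{2\gamma}$.
The budgets decrease geometrically, so $\sum_{i\ge j}M_i\le c'M_j$ for the constant $c'=1/(1-2^{-\eta})$.
Apply Lemma~\ref{lem:product} independently to each layer $j$, with budget $M_j$ and accuracy $\xi$.
The stream $Gx$ is the concatenation of the outputs, padded with zeros to a fixed length $R=O(Kn^{2\gamma})$.

The decoder treats the layers in order and computes $\mu_j$ from the decoded values.
It stops with $\bot$ if a layer returns $\bot$ or if a conditional distribution is undefined.
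The predictor follows the decoder.
It uses the predictor of Lemma~\ref{lem:product} for each layer that the decoder reaches, and the uniform distribution for the remaining layers.
The padding is predicted with certainty.
In all cases, layer $j$ contributes at most $3M_j$ to the cost.
This proves the worst-case bound in the first statement.

The second statement follows from the first statement of Lemma~\ref{lem:product} and a union bound over the layers.
If $\sum_jc_j\le K$, then all layers are within budget, and $x$ is recovered with high probability.
We may take the exceptional probability to be at most $1/K$.
The third statement then follows from~\eqref{eq:layers} and Markov's inequality.

Finally, we bound the expected cost.
Condition on $\pi$, the positions $u_j$, and $k$.
Let $j^*$ be the first layer with $c_j>M_j$, or $j^*=\Delta+1$ if there is none.
For $j<j^*$, all earlier layers are decoded correctly, except with a probability that we may take to be at most $1/(3M_j)$.
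By Lemma~\ref{lem:product}, layer $j$ then contributes at most $(1+\xi)c_j+7$ in expectation.
If $j^*\le\Delta$, the remaining layers contribute at most
\[
3c'M_{j^*}\le3c'\sum_jM_j\mathbf 1[M_j<c_j].
\]
Now average over $k$.
The number $c_j$ does not depend on $k$, whereas $M_j$ doubles with each increment of $k$.
The possible values of $M_j$ that are below $c_j$ thus sum to at most $2c_j$, and so
\[
\Exp_k\bigl[M_j\mathbf 1[M_j<c_j]\bigr]\le\frac{2c_j}{\gamma\log n}.
\]
Altogether,
\[
\Exp[\cost_\nu(Gx)]\le\Bigl(1+\xi+\frac{6c'}{\gamma\log n}\Bigr)\Exp\Bigl[\sum_jc_j\Bigr]+7\Delta .
\]
Together with~\eqref{eq:layers}, this proves the first statement.
\end{proof}

\subsection{Errors from Log-Space Samplers}

We can now prove the main positive result.

\begin{theorem}\label{thm:main}
Fix an integer $q\ge1$ and constants $\epsilon,\gamma_0\in(0,1)$ and $c>0$.
Let $|\F|\le\poly(n)$ and $m\ge n^{1/(q+1)+\gamma_0}$.
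One can sample in polynomial time a parity-check matrix $H$ over $\F$ of redundancy at most $(q+\epsilon)m$, together with a polynomial-time decoder $D$, such that for every small sampler $Z$ and every $z$ with $Z(z)\ge2^{-m}$,
\[
\Pr_{H,D}[D(Z,Hz)=z]\ge1-n^{-c}.
\]
\end{theorem}
\begin{proof}
We may assume that $m\le n\log|\F|$, since otherwise the identity matrix works. Put
\[
\gamma=\gamma_0/4,\qquad B=\lceil n^{1/(q+1)}\rceil=O(mn^{-4\gamma}),\qquad K=mn^{-3\gamma}.
\]
For $0\le j\le q$, cut $[n]$ into consecutive \emph{blocks of level $j$}, of length $B^{q+1-j}$; the last may be shorter.
There is one block of level $0$.
Each block has at most $B$ children, and the blocks of level $q$ have length at most $B$.

For $1\le j<q$, turn each block of level $j$ into a stream by an independent copy of Lemma~\ref{lem:block}, with accuracy $\xi$.
At level $q$, use the blocks themselves as streams, padded with zeros if necessary.
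At every level, the streams have length $O(mn^{-\gamma})$.
Apply an independent copy of Lemma~\ref{lem:streams} to the streams of each level $j\in[q]$, with budget $(1+2\xi)m$ and accuracy $\xi$.
The matrix $H$ consists of these $q$ linear maps.
Its redundancy is at most $q(1+\xi)(1+2\xi)m\le(q+\epsilon)m$.

The decoder treats the levels in increasing order.
Initially, the block of level $0$ is unsolved.
A block of level $j$ is \emph{active} if its parent is unsolved.
All other blocks of level $j$ are known, so their streams are predicted with certainty and cost nothing.
For an active block $b$ with $j<q$, use the predictor of Lemma~\ref{lem:block} for the sampler $Z_b$.
For $j=q$, use $Z_b$ itself.
Recover all the streams of the level by Lemma~\ref{lem:streams}.
If $j<q$, run the decoder of Lemma~\ref{lem:block} on each active stream.
The blocks on which it returns $\bot$ are the unsolved blocks of level $j$.

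We prove by induction that, with high probability, all recovered values are correct and $O(n^{3\gamma})$ blocks are unsolved after each level.
Condition on the choices for the levels before $j$, and suppose that the claim holds there.
The set $\mathcal B$ of active blocks is now fixed, and the maps of level $j$ are independent of it.
We have $|\mathcal B|=O(Bn^{3\gamma})=O(mn^{-\gamma})$.
By Proposition~\ref{prop:split},
\begin{equation}\label{eq:active}
\sum_{b\in\mathcal B}\bigl(\cost_{Z_b}(z_b)+O(\log n)\bigr)\le m+o(m).
\end{equation}

Suppose that $j<q$.
By Lemma~\ref{lem:block} and~\eqref{eq:active}, the costs of the active streams have total expectation at most $(1+\xi+o(1))m$.
They are independent, and each is $O(mn^{-\gamma})$.
By the Chernoff bound, their sum is at most $(1+2\xi)m$ except with probability $\exp(-\Omega(n^\gamma))$.
Lemma~\ref{lem:streams} then recovers all the streams with high probability.
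With high probability, no block decoder returns a wrong value on its true stream.
The events that these decoders return $\bot$ on their true streams are independent.
By Lemma~\ref{lem:block} and~\eqref{eq:active}, the expected number of such events is $O(m/K)=O(n^{3\gamma})$.
Another Chernoff bound completes the induction step.

For $j=q$, inequality~\eqref{eq:active} bounds the cost of the streams directly.
Lemma~\ref{lem:streams} therefore recovers all remaining coordinates.
\end{proof}

\begin{corollary}\label{cor:staircase}
Let $\alpha,\epsilon\in(0,1)$ and $c>0$ be constants.
Every flat distribution of entropy at most $n^\alpha$ that has a small sampler is corrected in polynomial time, with error probability at most $n^{-c}$, by a linear code of redundancy at most $(\lfloor1/\alpha\rfloor+\epsilon)n^\alpha$.
A code drawn without knowledge of the sampler has this property with probability at least $1-n^{-c}$.
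\end{corollary}
\begin{proof}
For $q=\lfloor1/\alpha\rfloor$, we have $\alpha>1/(q+1)$.
Apply Theorem~\ref{thm:main} with exponent $2c$, average over $z$, and use Markov's inequality.
\end{proof}

For a family $Z_n$ over $\F_2^n$, let
\[
\overline h=\inf\Bigl\{h:\Pr_{z\sim Z_n}[\cost_{Z_n}(z)>hn]\to0\Bigr\}.
\]
The capacity of the corresponding additive channel, for unrestricted codes with vanishing error, is $1-\overline h$~\cite{VH94}.

\begin{corollary}\label{cor:capacity}
If the distributions $Z_n$ over $\F_2^n$ have small samplers, then every rate below $1-\overline h$ is achieved with vanishing error by linear codes that are decodable in polynomial time, given the sampler.
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:main} with $q=1$, $m=hn$ for a constant $h>\overline h$, and small $\epsilon$.
The rate is at least $1-(1+\epsilon)h$.
The average error probability is at most $\Pr[\cost_{Z_n}(z)>hn]+n^{-c}$.
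\end{proof}

\section{Conclusions}

Logarithmic memory is enough structure for efficient error correction.
Flat errors of entropy $n^\alpha$ can be corrected with redundancy $(\lfloor1/\alpha\rfloor+\epsilon)n^\alpha$.
Under LWE, this factor is exact for universal linear codes over large prime fields, although the same errors can be compressed efficiently with almost no loss.
We close with two directions.

\paragraph{Other codes and weaker assumptions.}
Our lower bounds use the rank of a parity-check matrix, and they do not apply to nonlinear codes.
We do not know whether nonlinear codes can avoid the steps.
It is also open whether the binary bound follows from ordinary hardness of learning parity with noise, and whether the hard samplers can be made uniform.

\paragraph{Running time.}
The decoder of Lemma~\ref{lem:product} searches a trellis with $n^{\poly(1/\epsilon)}$ states.
It would be useful to obtain the same redundancy in time $\poly(n,1/\epsilon)$, and to determine the lower-order terms near the entropies $n^{1/q}$.

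\begin{thebibliography}{99}
\small
\bibitem{AGR24} N.~Anari, R.~Gao, and A.~Rubinstein. Parallel sampling via counting. In \emph{STOC}, 2024.
\bibitem{AFS05} D.~Augot, M.~Finiasz, and N.~Sendrier. A family of fast syndrome based cryptographic hash functions. In \emph{Mycrypt}, 2005.
\bibitem{BZ19} B.~Bauwens and M.~Zimand. Universal almost optimal compression and Slepian--Wolf coding in probabilistic polynomial time. arXiv:1911.04268, 2019.
\bibitem{BN90} J.~Bruck and M.~Naor. The hardness of decoding linear codes with preprocessing. \emph{IEEE Trans. Inf. Theory}, 36(2), 1990.
\bibitem{CCG04} N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile. On the generalization ability of on-line learning algorithms. \emph{IEEE Trans. Inf. Theory}, 50(9), 2004.
\bibitem{For66} G.~D. Forney. \emph{Concatenated Codes}. MIT Press, 1966.
\bibitem{GLPS10} A.~C. Gilbert, Y.~Li, E.~Porat, and M.~J. Strauss. Approximate sparse recovery: optimizing time and measurements. In \emph{STOC}, 2010.
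\bibitem{GKPV10} S.~Goldwasser, Y.~Kalai, C.~Peikert, and V.~Vaikuntanathan. Robustness of the learning with errors assumption. In \emph{ICS}, 2010.
\bibitem{GNS18} V.~Guruswami, P.~Nakkiran, and M.~Sudan. Algorithmic polarization for hidden Markov models. arXiv:1810.01969, 2018.
\bibitem{GS16} V.~Guruswami and A.~Smith. Optimal rate code constructions for computationally simple channels. \emph{J. ACM}, 63(4), 2016.
\bibitem{HU14} S.~H. Hassani and R.~Urbanke. Universal polar codes. In \emph{ISIT}, 2014.
\bibitem{Lip94} R.~J. Lipton. A new approach to information theory. In \emph{STACS}, 1994.
\bibitem{LXYZ26} T.~Liu, R.~Xu, T.~Yang, and K.~Zhou. Linear set reconciliation with $O(d)$ additive redundancy. arXiv:2611.11409, 2026.
\bibitem{MRR26} J.~J. Meyer, J.~Rizzo, A.~Raza, L.~Leone, S.~Jerbi, and J.~Eisert. The computational two-way quantum capacity. arXiv:2601.15393, 2026.
\bibitem{Pra62} E.~Prange. The use of information sets in decoding cyclic codes. \emph{IRE Trans. Inf. Theory}, 8(5), 1962.
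\bibitem{Reg09} O.~Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM}, 56(6), 2009.
\bibitem{ST16} E.~\c{S}a\c{s}o\u{g}lu and I.~Tal. Polar coding for processes with memory. arXiv:1602.01870, 2016.
\bibitem{ShT18} B.~Shuval and I.~Tal. Universal polarization for processes with memory. arXiv:1811.05727, 2018.
\bibitem{TVZ05} L.~Trevisan, S.~Vadhan, and D.~Zuckerman. Compression of samplable sources. \emph{Computational Complexity}, 14(3), 2005.
\bibitem{VH94} S.~Verd\'u and T.~S. Han. A general formula for channel capacity. \emph{IEEE Trans. Inf. Theory}, 40(4), 1994.
\bibitem{Wol78} J.~K. Wolf. Efficient maximum likelihood decoding of linear block codes using a trellis. \emph{IEEE Trans. Inf. Theory}, 24(1), 1978.
\bibitem{Yas15} K.~Yasunaga. Error correction by structural simplicity: correcting samplable additive errors. arXiv preprint, 2015.
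\end{thebibliography}

\end{document}
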